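# Optimal variance decay for unstable first order autoregressive processes with unimodal noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** González and Rojas proved that least squares has mean squared error $O(|a_0|^{-2N/5})$ in a Gaussian AR(1) process with pole $|a_0|>1$ and zero initial state, and proposed going beyond Gaussian noise. We find the best exponential rate that any estimator can guarantee uniformly over i.i.d. noise having a unimodal density with mode zero. It is $\rho(a_0)^{N+o(N)}$, where
$$\rho(a)=\max\Big\{\frac1{|a|},\ \max_{k=1,2,\dots}\frac{1}{k\,|a|^{2/k}}\Big\}.$$
For $|a_0|\le5^{5/3}$, the exponent $2/5$ improves to exactly $1$. Beyond this threshold the rate passes through infinitely many regimes, and $\rho(a)\sim1/(2\mathrm e\log|a|)$. There the lower bound comes from Gaussian mixtures that depend on $N$ but are sub-Gaussian uniformly in $N$. A single estimator attains the rate without knowing the pole or the noise law. Least squares does not: its worst-case truncated mean squared error is of order $1/N$.

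## 1. Introduction

The state of an unstable autoregressive (AR) process grows exponentially, so its pole can be estimated with exponential accuracy. The mean squared error, however, is governed by the rare records in which the state fails to dominate the noise.

For Gaussian AR(1) processes, González and Rojas [1] bounded the mean squared error of least squares by a multiple of $|a_0|^{-2N/5}$. They read this as saying that the decay speeds up with the degree of instability, and they listed sub-Gaussian noise as future work. Their bound does not involve the scale of the noise. It is natural to ask how good a bound can be if it does not involve the shape of the noise either.

We answer this question for processes started at zero and driven by i.i.d. noise that has a unimodal density with mode zero. Neither symmetry nor any moment is assumed. Our contributions are the following.

- For every $k$, we construct a mixture of $k$ centered Gaussians, depending on $N$, under which any estimator makes an error of order $|a_0|^{-N/k}$ with probability at least $k^{-N}/4$, at one of two nearby poles. This holds even if the mixture is known.
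- We give an estimator for which this obstruction and the Gaussian one are the only ones, up to subexponential factors. This identifies $\rho$ as the exact minimax rate.
- We deduce that the rate $|a_0|^{-2N/5}$ can be guaranteed over the whole noise class if $1<|a_0|<20^{10/3}$, and cannot be guaranteed by any estimator near a larger pole.
- For least squares at a fixed unstable pole, we determine the worst-case deviation probability at all thresholds $\varepsilon\le1$, up to constant factors.

Section 2 reviews related work, Section 3 states the problem, and Section 4 recalls two classical tools. The lower and upper bounds are proved in Sections 5 and 6. Section 7 treats least squares, Section 8 evaluates the rate, and Section 9 concludes.

## 2. Relation to prior work

Under Gaussian noise, the least squares error multiplied by $|a_0|^N$ has a Cauchy limit [2]. Its bias was computed in [3], and its large deviation rate function, which has a flat stretch at height $\log|a_0|$, in [4]. The scale $|a_0|^{-N}$ is thus familiar for Gaussian noise, and we do not claim it as new. Finite-sample upper and lower bounds for the scalar Gaussian model are given in [5, Appendix B]. The Cramér–Rao approach of [6] leads to the smaller scale $|a_0|^{-2N}$.

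Explosive systems with light-tailed noise were studied in [7, 8]. Those guarantees depend on an anti-concentration quantity of the noise law, so they are not uniform over our class. Heavy tails are considered in [9] for multiple trajectories with finite fourth moment, and in [10] for a single trajectory. To our knowledge, no earlier work finds the minimax exponent of an unstable process over a nonparametric noise class, or shows that it can fall below $\log|a_0|$ for unimodal noise.

Several ingredients are borrowed. Estimation from the ratios $y_t/y_{t-1}$ goes back to Hurwicz [11]. Locating a mode by a shortest interval is classical [12], and related rules are used for independent data with unequal variances in [13]. The function $c$ in the proof of Theorem 2 is a discrete relative of the upward truncated variation [14].

## 3. Problem formulation

We observe $y_1,\dots,y_N$ from
$$y_t=a_0y_{t-1}+e_t,\qquad y_0=0,\qquad |a_0|>1,\tag{1}$$
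where the $e_t$ are i.i.d. with law $F$. We write $\mathbb P_{a_0,F}$ when the model needs to be displayed.

**Definition 1 (Unimodal noise).** The class $\mathcal U$ consists of all laws with a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

Following [1], we use the word *variance* for the mean squared error. For $1<a<A$, the best variance bound valid over $\mathcal U$ is
$$\mathcal V_N(a,A)=\inf_{\check a}\ \sup_{a\le|a_0|\le A}\ \sup_{F\in\mathcal U}\ \mathbb E_{a_0,F}\big[(\check a-a_0)^2\big],$$
where $\check a$ ranges over all estimators. Our goal is to compute $\lim_N\mathcal V_N^{1/N}$. To treat deviation probabilities at the same time, we define for $p>0$
$$\rho_p(a)=\max\Big\{|a|^{-1},\ \max_{k=1,2,\dots}k^{-1}|a|^{-p/k}\Big\}.\tag{2}$$
Thus $\rho=\rho_2$. For $|a|>1$, $\rho_p(a)$ is smaller than one and decreases with $|a|$.

## 4. Preliminaries: scale mixtures and two-point bounds

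**Proposition 1 (Khintchine; see [15, Chap. 1]).** *If $F\in\mathcal U$, then $F$ is the law of $RU$, where $R\ne0$ almost surely and $U$ is uniform on $(0,1)$ and independent of $R$.*

We therefore write $e_t=R_tU_t$ with i.i.d. pairs $(R_t,U_t)$, and put $\mathbf R=(R_1,\dots,R_N)$. Note that $|e_t|\le|R_t|$. For $s<t$, the state $y_{t-1}$ is an affine function of $U_s$ with slope $a_0^{t-1-s}R_s$. Hence, for any $x>0$, possibly depending on $\mathbf R$,
$$\mathbb P\big(|y_{t-1}|\le x\ \big|\ \mathbf R,\{U_r\}_{r\ne s}\big)\le\frac{2x}{|a_0|^{t-1-s}|R_s|}.\tag{3}$$
Also, a density in $\mathcal U$ is at most $1/|x|$ at the point $x$. So if $X$ has a law in $\mathcal U$, then for $x\neq0$ and $K>1$,
$$\mathbb P\big(|X-x|\le|x|/K\big)\le\log\frac{K+1}{K-1}\le\frac2{K-1}.\tag{4}$$

**Proposition 2 (Le Cam; see [16, Chap. 2]).** *Let the data have densities $f$ and $f'$ under parameters $a$ and $a'$, where $|a-a'|=2\varepsilon$. Under at least one of the two, any estimator has error at least $\varepsilon$ with probability at least $\frac12\int\min\{f,f'\}$.*

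## 5. Lower bounds for arbitrary estimators

An unstable process can be uninformative in two ways. The noise may grow along with the state, or the noise terms may cancel so that the state does not grow. Theorem 1 quantifies both.

**Theorem 1.** *Let $|a|>1$ and $N\ge2$, and let $\check a$ be any estimator, which may depend on $F$. In each part, $a'$ is any number with $|a'-a|=2\varepsilon$.*

*(i) For an integer $k\ge1$, put $\ell=\lceil N/k\rceil$ and*
$$F=\frac1k\sum_{j=0}^{k-1}\mathcal N\big(0,a^{2j\ell}\big),\qquad\varepsilon=\frac{a^2-1}{2k}\,|a|^{-\ell}.\tag{5}$$
*Then*
$$\max_{a_0\in\{a,a'\}}\mathbb P_{a_0,F}\big(|\check a-a_0|\ge\varepsilon\big)\ge\tfrac14\,k^{-N}.\tag{6}$$

*(ii) Let $F=\mathcal N(0,1)$, $\kappa=1+(a^2-1)^{-1/2}$ and $0<\varepsilon\le1/(2\kappa)$. Then*
$$\max_{a_0\in\{a,a'\}}\mathbb P_{a_0,F}\big(|\check a-a_0|\ge\varepsilon\big)\ge\frac{\sqrt{a^2-1}}9\,|a|^{-N}\mathrm e^{-6\kappa N\varepsilon}.\tag{7}$$

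*Proof.* (i) Put $\sigma_t=|a|^{\ell\lfloor(t-1)/\ell\rfloor}$. This sequence runs through the scales in (5) in increasing order, spending at most $\ell$ steps at each. Let $q_{a_0}$ be the density of the data when the pole is $a_0$ and the $e_t\sim\mathcal N(0,\sigma_t^2)$ are independent. Keeping one term in the expansion of the product of mixtures shows that the density under $\mathbb P_{a_0,F}$ is at least $k^{-N}q_{a_0}$.

Summing geometric series within each of the at most $k$ phases gives
$$\sum_{s=1}^Na^{-2s}\sigma_s^2\le\frac k{a^2-1},\qquad\sum_{t=1}^N\frac{a^{2(t-1)}}{\sigma_t^2}\le\frac{k\,a^{2\ell}}{a^2-1}.$$
Under $q_a$ we have $\mathbb E[y_{t-1}^2]=a^{2(t-1)}\sum_{s<t}a^{-2s}\sigma_s^2$. Therefore the Kullback–Leibler divergence satisfies
$$D(q_a\|q_{a'})=2\varepsilon^2\sum_{t=1}^N\frac{\mathbb E[y_{t-1}^2]}{\sigma_t^2}\le\frac{2\varepsilon^2k^2a^{2\ell}}{(a^2-1)^2}=\frac12.$$
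Pinsker's inequality gives $\int\min\{q_a,q_{a'}\}\ge1/2$, and (6) follows from Proposition 2.

(ii) We work under the pole $a$, and let $\mathcal A=\{|y_N|\le1\}$. The variance of $y_N$ lies between $1$ and $a^{2N}/(a^2-1)$, so
$$\mathbb P(\mathcal A)\ge0.48\sqrt{a^2-1}\,|a|^{-N}.$$
Any linear function of the noise is a multiple of $y_N$ plus a centered term independent of $y_N$. Conditioning on $\mathcal A$ therefore does not increase its second moment. Since
$$y_t=a^{t-N}y_N-\sum_{j=1}^{N-t}a^{-j}e_{t+j},$$
we obtain $\mathbb E[e_t^2\mid\mathcal A]\le1$ and $\mathbb E[y_t^2\mid\mathcal A]\le\kappa^2$.

The log-likelihood ratio of $a'$ to $a$ is
$$Z=(a'-a)\sum_te_ty_{t-1}-2\varepsilon^2\sum_ty_{t-1}^2.$$
Thus $\mathbb E[|Z|\mid\mathcal A]\le2N\kappa\varepsilon+2N\kappa^2\varepsilon^2\le3N\kappa\varepsilon$. By Markov's inequality, $|Z|\le6N\kappa\varepsilon$ with conditional probability at least $1/2$. The integral of the minimum of the two densities is then at least $\frac12\mathbb P(\mathcal A)\mathrm e^{-6N\kappa\varepsilon}$, and Proposition 2 yields (7). ∎

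The law (5) is symmetric and belongs to $\mathcal U$. Its largest component variance is at most $k\,\mathbb E[e_t^2]$, so
$$\mathbb E[\exp(\lambda e_t)]\le\exp\big(k\lambda^2\,\mathbb E[e_t^2]/2\big)\quad\text{for all }\lambda\in\mathbb R.$$
Hence (6) constrains every extension of [1] whose constants depend on the noise only through the ratio of its sub-Gaussian parameter to its standard deviation.

## 6. Matching upper bounds

Let $b=\lceil N^{1/3}\rceil$. Among the intervals containing $b+1$ of the ratios $y_t/y_{t-1}$, $2\le t\le N$, select a shortest one, taking the leftmost in case of ties. Let $\tilde a_N$ be its midpoint, projected onto $[-N,N]$. This estimator uses no information about $a_0$ or $F$.

**Theorem 2.** *For $p>0$ and $A>1$ there is a constant $C=C(p,A)$ with the following property. For the process (1) with $1<|a_0|\le A$ and $F\in\mathcal U$, for all $N\ge\max\{12,A\}$ and all $\varepsilon>0$,*
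$$\mathbb P\big(|\tilde a_N-a_0|>\varepsilon\big)\le\varepsilon^{-p}\,\rho_p(a_0)^N\exp\big(CN^{2/3}\log N\big).\tag{8}$$
*Moreover,*
$$\mathbb E\big[|\tilde a_N-a_0|^p\big]\le\rho_p(a_0)^N\exp\big(CN^{2/3}\log N\big).\tag{9}$$

*Proof.* Abbreviate $\rho_p=\rho_p(a_0)$. The projection cannot increase the error, and the error never exceeds $2N$, so we may assume $\varepsilon\le2N$. Put
$$K=1+2N|a_0|^{N/b},\qquad\delta=\frac{\varepsilon}{2(K+1)}<1.$$
Call a time $t$ *precise* if $|R_t|\le\delta|y_{t-1}|$. Step 1 shows that $b+1$ precise times suffice. Steps 2 to 4 show that a shortage of precise times forces a combination of cancellation and increasing noise scales, and bound its probability.

*Step 1: ratios rarely cluster at a wrong value.* Let $d_t=y_t/y_{t-1}-a_0=e_t/y_{t-1}$ for $t\geq2$. Given the past, $d_t$ has a law in $\mathcal U$. Let $\mathcal B$ be the event that there are times $t_0<\dots<t_b$ with $|d_{t_i}-d_{t_0}|\le|d_{t_0}|/K$ for all $i$. Applying (4) successively at $t_b,\dots,t_1$, and taking a union bound,
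$$\mathbb P(\mathcal B)\le N^{b+1}\Big(\frac2{K-1}\Big)^b=N|a_0|^{-N}\le N\rho_p^N.\tag{10}$$
Let $w$ be the length of the selected interval. Outside $\mathcal B$, the earliest ratio in that interval is within $Kw$ of $a_0$, so the error is at most $(K+1)w$. If there are more than $b$ precise times, then $w\le2\delta$. Consequently,
$$\mathbb P(|\tilde a_N-a_0|>\varepsilon)\le N\rho_p^N+\mathbb P(\text{at most }b\text{ times are precise}).\tag{11}$$

*Step 2: the cost of cancellation.* Let $n=\lfloor N/b\rfloor$, and cut $\{1,\dots,nb\}$ into $n$ consecutive blocks of length $b$. If at most $b$ times are precise, then some $m=n-b\geq1$ blocks contain no precise time. Fix any $m$ blocks, label them $B_1,\dots,B_m$ in time order, and let $\mathcal E$ be the event that they contain no precise time.

Put $\Lambda=|a_0|^b$ and $\ell=\lceil\log_\Lambda(1/\delta)\rceil$. Define the following functions of $\mathbf R$:
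$$u_i=\min_{t\in B_i}\log_\Lambda|R_t|,\qquad v_i=\max_{t\in B_i}\log_\Lambda|R_t|,$$
$$g(i,j)=j-i-1-\ell-\lceil u_j-v_i\rceil\qquad(i<j).$$
For $i<j$, let $s\in B_i$ attain $v_i$ and let $t\in B_j$ attain $u_j$. Then $t-1-s\ge(j-i-1)b$. On $\mathcal E$ we have $|y_{t-1}|\le\Lambda^{u_j+\ell}$. By (3), this inequality has probability at most $2\Lambda^{-g(i,j)}$, given $\mathbf R$ and all $U_r$ with $r\ne s$.

Now take a system of pairs $i_1<j_1<i_2<j_2<\cdots$. The inequality attached to a pair does not involve the variable $U_s$ of any later pair. Conditioning from the last pair backwards, the bounds multiply.

Let $c(j)$ be the largest value of $\sum_rg(i_r,j_r)$ over all such systems within $\{1,\dots,j\}$, the empty system included. Then
$$\mathbb P(\mathcal E\mid\mathbf R)\le2^m\Lambda^{-c(m)}.\tag{12}$$
The function $c$ is integer valued and nondecreasing, with $c(0)=0$. Appending one pair to a system shows that
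$$c(j)\ge c(i-1)+g(i,j)\qquad(i<j).\tag{13}$$

*Step 3: little cancellation forces increasing scales.* Call a set of block indices $\{\nu_1<\dots<\nu_H\}$ *sorted* if
$$v_{\nu_h}<u_{\nu_{h+\ell+2}}\quad\text{whenever }1\le h\le H-\ell-2.$$
We claim that for every $\mathbf R$ there is a sorted set of size $H=\max\{m-c(m),0\}$.

The integer sequence $\tau(j)=j-c(j)$ starts at zero and increases by at most one at each step. For $1\le h\le H$, it therefore has a first time $\nu_h$ at which it equals $h$. These times are increasing, and $\tau(\nu_h-1)=h-1$. Hence
$$c(\nu_h-1)=c(\nu_h)=\nu_h-h.$$
Substituting $i=\nu_h$ and $j=\nu_{h'}$ in (13), for $h<h'$, gives
$$\lceil u_{\nu_{h'}}-v_{\nu_h}\rceil\ge h'-h-\ell-1.$$
For $h'=h+\ell+2$ the right side equals one, which proves the claim.

Since $c(m)\ge m-H$, taking expectations in (12) gives
$$\mathbb P(\mathcal E)\le2^m\sum_{I\subseteq\{1,\dots,m\}}\Lambda^{-(m-|I|)}\,\mathbb P(I\text{ is sorted}).\tag{14}$$

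*Step 4: the cost of increasing scales.* Split a fixed set $I=\{\nu_1<\dots<\nu_H\}$ into at most $\ell+2$ nonempty chains, according to the residue of $h$ modulo $\ell+2$. If $I$ is sorted, then along each chain every $|R_t|$ in one block is smaller than every $|R_t|$ in the next.

By Fact 1 in the supplementary material, a chain of $k$ blocks has this property with probability at most $(\mathrm e\sqrt b)^kk^{-kb}$, whatever the law of $R_t$. Different chains use disjoint blocks and are independent. The definition (2) gives
$$k^{-kb}\le\rho_p^{kb}\Lambda^p\quad\text{for all }k\geq 1,\qquad\Lambda^{-1}\le\rho_p^b.$$
Multiplying over the chains,
$$\mathbb P(I\text{ is sorted})\le(\mathrm e\sqrt b)^{|I|}\rho_p^{b|I|}\Lambda^{p(\ell+2)}.$$
Thus (14) is at most $(4\mathrm e\sqrt b)^m\rho_p^{bm}\Lambda^{p(\ell+2)}$.

There are at most $2^n$ choices of the $m$ blocks. Using $\Lambda^\ell\le\Lambda/\delta$, $bm\ge N-b-b^2$ and $\rho_p\ge1/|a_0|$, we conclude that
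$$\mathbb P(\text{at most }b\text{ times are precise})\le(8\mathrm e\sqrt b)^n\,|a_0|^{b^2+b+3pb}\,\delta^{-p}\rho_p^N.\tag{15}$$

Each of $n$, $b^2$ and $\log K$ is $O(N^{2/3})$, and $1\le(2N/\varepsilon)^p$. So (11) and (15) give (8). Finally,
$$\mathbb E\big[|\tilde a_N-a_0|^p\big]\le\rho_p^N+\int_{\rho_p^N}^{(2N)^p}\mathbb P\big(|\tilde a_N-a_0|^p>x\big)\,dx.$$
Insert (8). The integral of $1/x$ over this range is $O(N)$, so (9) follows after enlarging $C$. ∎

The two theorems together give the main result.

**Corollary 1.** *For all $1<a<A$,*
$$\lim_{N\to\infty}\mathcal V_N(a,A)^{1/N}=\rho(a).$$
*The limit is the same if the estimator is told $F$, or if $\mathcal U$ is replaced by the finite mixtures of centered Gaussians.*

*Proof.* The upper bound is (9) with $p=2$, since $\rho(a_0)\le\rho(a)$. For the lower bound, multiply (6) and (7) by $\varepsilon^2$, taking $\varepsilon=1/(2\kappa N)$ in (7). In both cases $a'=a+2\varepsilon\le A$ for large $N$. Hence $\mathcal V_N$ is at least a constant times $(k^{-1}a^{-2/k})^N$ for each fixed $k$, and at least a constant times $N^{-2}a^{-N}$. ∎

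**The deviation bounds are also sharp.** Take $p=k/\log|a_0|$ for an integer $k$. Since $x^{-1}\mathrm e^{-k/x}$ is largest at $x=k$, we get $\rho_p(a_0)=\max\{1/|a_0|,1/(\mathrm ek)\}$. If $k\le|a_0|/\mathrm e$ and $\varepsilon$ is of order $|a_0|^{-N/k}$, then (8) reads $k^{-N}\mathrm e^{o(N)}$, which matches (6). If instead $k\ge|a_0|/\mathrm e$, then (8) reads $|a_0|^{-N+o(N)}$ for thresholds that tend to zero subexponentially, which matches (7).

**The least favorable law must depend on $N$ when $\rho(a_0)>1/|a_0|$.** Indeed, for each fixed $F\in\mathcal U$ the variance of $\tilde a_N$ is at most $|a_0|^{-N+o(N)}$.

To see this, fix $\theta\in(0,1/2)$ and let $q=\lfloor\theta N\rfloor$. Choose $T$ so large that $\eta=\mathbb P(|R_t|\notin[1/T,T])$ satisfies $(2\sqrt\eta)^\theta\le1/|a_0|$. Except with probability at most $2(2\sqrt\eta)^q=O(|a_0|^{-N})$, at least half of the first $q$ and half of the last $q$ values $|R_t|$ lie in $[1/T,T]$. By (3), each of the latter times fails to be precise with conditional probability at most $2T^2\delta^{-1}|a_0|^{-(N-2q)}$. For large $N$ we have $q/2>b$, so (11) is at most $\varepsilon^{-1}|a_0|^{-(1-2\theta)N+o(N)}$. Integrate against $2\varepsilon\,d\varepsilon$ over $(0,2N]$, and let $\theta\to0$.

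**Unimodality cannot be dropped.** For $a_0>2$, let the noise equal $\pm1$ with probability $1/(2N)$ each, and otherwise $\pm(a_0-1)$ with equal probabilities. The record $y_1=\dots=y_N=1$ then has probability at least $2^{-N}/(\mathrm eN)$ for every such pole. So, for any two distinct poles $a,a'>2$, every estimator has variance at least
$$\frac{(a-a')^2}{4\mathrm eN}\,2^{-N}$$
under one of the two models. On the other hand, $\rho(a)<1/2$ for $a>2$.

## 7. Bounds for least squares

We return to the estimator of [1], whose error is
$$\hat a_N-a_0=\frac MS,\qquad M=\sum_{t=2}^Ne_ty_{t-1},\qquad S=\sum_{t=1}^{N-1}y_t^2.$$
Its variance is unbounded even over the laws $\frac12\mathcal N(0,1)+\frac12\mathcal N(0,\sigma^2)$. With probability $2^{-N}$ only $e_N$ comes from the second component, and then the error diverges as $\sigma\to\infty$. The next result shows that truncating the loss does not restore exponential decay over $\mathcal U$.

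**Theorem 3.** *Consider the process (1). There are constants $c,C>0$, depending only on $a_0$, such that for all $N\ge2$ and $0<\varepsilon\le1$,*
$$c\min\Big\{1,\frac{\log(\mathrm e/\varepsilon)}N\Big\}\le\sup_{F\in\mathcal U}\mathbb P\big(|\hat a_N-a_0|>\varepsilon\big)\le C\min\Big\{1,\frac{\log(\mathrm e/\varepsilon)}N\Big\}.\tag{16}$$
*Moreover,*
$$\frac cN\le\sup_{F\in\mathcal U}\mathbb E\big[\min\{1,(\hat a_N-a_0)^2\}\big]\le\frac CN.\tag{17}$$

*Proof.* Constants may change from line to line.

*Upper bound.* By the Cauchy–Schwarz inequality, $|M|/S\le\|\mathbf R\|_2/|y_{N-1}|$. Hence (3) gives, for $0\le j<N$,
$$\mathbb P\big(|\hat a_N-a_0|>\varepsilon\mid\mathbf R\big)\le\min\Big\{1,\frac{2\|\mathbf R\|_2}{\varepsilon|R_{N-j}|}\,|a_0|^{1-j}\Big\},\tag{18}$$
the case $j=0$ being trivial. Condition on the ordered values $r_1\ge r_2\ge\cdots$ of the $|R_t|$. With ties broken at random, their positions form a uniform permutation.

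If $r_1^2\ge\|\mathbf R\|_2^2/2$, apply (18) at the position of $r_1$. Averaging over $j$ gives at most $C\log(\mathrm e/\varepsilon)/N$.

Otherwise $r_2^2\ge\|\mathbf R\|_2^2/(2N)$, and we apply (18) at the earlier of the positions of $r_1$ and $r_2$. That position is $N-j$ with probability $2j/(N(N-1))$, so the average is at most $C\log^2(\mathrm eN/\varepsilon)/N^2$. Now use $\min\{1,(x+z)^2\}\le2x+2z^2$, with $x=\log(\mathrm e/\varepsilon)/N$ and $z=(\log N)/N\le N^{-1/2}$.

*Lower bound.* Let $1\le q\le N/2$ be an integer, and take
$$F=\Big(1-\frac1N\Big)\mathcal N(0,1)+\frac1N\,\mathcal N(0,\sigma^2),\qquad\sigma=|a_0|^{N-q}.$$
With probability at least $q/(\mathrm eN)$, exactly one sample comes from the second component and it is among the last $q$. Condition on such an assignment of components. The noise is then Gaussian, and the terms of $M$ are orthogonal, so
$$\mathbb E[M^2]\ge\sigma^2a_0^{2(N-q-1)},\qquad\mathbb E[S]\le C\big(a_0^{2N}+\sigma^2a_0^{2q}\big)=2Ca_0^{2N}.$$

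A polynomial of degree two in Gaussian variables satisfies $\mathbb E[M^4]\le81\,\mathbb E[M^2]^2$ [17, Chap. 5]. By the Paley–Zygmund inequality, $M^2\ge\mathbb E[M^2]/4$ with probability at least $1/144$. Also $S>288\,\mathbb E[S]$ with probability at most $1/288$. Thus, for some $c_1=c_1(a_0)>0$, we have $|M|/S\ge c_1|a_0|^{-2q}$ with conditional probability at least $1/288$.

Choose the largest admissible $q$ with $c_1|a_0|^{-2q}>\varepsilon$. It satisfies $q\ge c\min\{N,\log(\mathrm e/\varepsilon)\}$, as required. If there is no such $q$, then $\varepsilon\ge c_1a_0^{-2}$, and a lower bound of order $1/N$ suffices. In that case let $\sigma\to\infty$ and use the event that only $e_N$ comes from the second component.

The lower bound in (17) is the case $\varepsilon=1$ of (16). The upper bound follows by integrating (16) against $2\varepsilon\,d\varepsilon$ over $(0,1]$. ∎

## 8. Numerical values

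The table gives the factor by which each variance bound shrinks per additional sample. The entries are evaluations of the formulas.

| Modulus of the pole | 2 | 10 | 15 | 100 | $10^4$ | $10^5$ |
|---|---|---|---|---|---|---|
| Bound of [1], Gaussian noise | 1.32 | 2.51 | 2.95 | 6.31 | 39.8 | 100 |
| Optimal over $\mathcal U$, namely $1/\rho$ | 2 | 10 | 14.8 | 25.0 | 50.1 | 62.6 |
| Gaussian components in the lower bound | 1 | 1 | 5 | 9 | 18 | 23 |

By Fact 2, a single Gaussian determines the rate up to $|a_0|=5^{5/3}\approx14.62$. At that point the number of components jumps from one to five. It then increases by one at $15.41$, $25.46$, $42.05$, and so on indefinitely. The first two rows cross at $20^{10/3}\approx2.17\cdot10^4$.

## 9. Conclusions

For unstable AR(1) processes started at zero, we have found the exact exponential rate of the best variance bound that holds over all unimodal noise densities with mode zero. Cancellation of noise terms sets the rate for moderate poles. For large poles it is set by records in which the noise scales happen to arrive in increasing order, and the exponent then grows only like $\log\log|a_0|$.

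The subexponential factor in Theorem 2 has not been optimized, and it is too large for numerical use at small $N$. Its true order remains open, as does the corresponding rate for higher order processes.

## 10. Supplementary material

**Fact 1.** *Divide $kb$ i.i.d. real random variables into $k$ prescribed groups of size $b$. The probability that every member of each group is strictly smaller than every member of the next group is at most $(\mathrm e\sqrt b)^kk^{-kb}$.*

*Proof.* There are $(kb)!/(b!)^k$ ordered divisions into groups of size $b$. The corresponding events are disjoint and equally likely, so each has probability at most $(b!)^k/(kb)!$. Now use $b!\le\mathrm e\sqrt b\,(b/\mathrm e)^b$ and $(kb)!\ge(kb/\mathrm e)^{kb}$. ∎

**Fact 2.** *Let $|a|>1$ and $\alpha_k=(1+1/k)^{k(k+1)/2}$.*

*(a) $\rho(a)=1/|a|$ if and only if $|a|\le5^{5/3}$.*

*(b) $\rho(a)<|a|^{-2/5}$ for $|a|<20^{10/3}$, and $\rho(a)>|a|^{-2/5}$ for $|a|>20^{10/3}$.*

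*(c) $\rho(a)=k^{-1}|a|^{-2/k}$ holds with $k=5$ for $5^{5/3}\le|a|\le\alpha_5$, and with $k\ge6$ for $\alpha_{k-1}\le|a|\le\alpha_k$.*

*(d) $\rho(a)\sim1/(2\mathrm e\log|a|)$ as $|a|\to\infty$.*

*Proof.* Write $T_k=k^{-1}|a|^{-2/k}$, and let $r\in\{2,5\}$. For $k\le r$ we have $T_k<|a|^{-2/r}$. For $k>r$, the difference $T_k-|a|^{-2/r}$ has the sign of
$$\log|a|-\frac r2\cdot\frac{k\log k}{k-r}.$$
The derivative of $x\log x/(x-r)$ has the sign of $x-r-r\log x$, which increases for $x>r$.

For $r=2$ this sign changes between $5$ and $6$. Since $5^{10}<6^9$, the integer minimizer is $5$, which gives (a).

For $r=5$ the sign changes between $19$ and $20$. Since $\frac{20}{15}\log20<3.995<\frac{19}{14}\log19$, the integer minimizer is $20$, which gives (b).

Next, $T_{k+1}>T_k$ if and only if $|a|>\alpha_k$. The sequence $\alpha_k$ increases and $\alpha_4<5^{5/3}<\alpha_5$, which gives (c).

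Finally, $x^{-1}|a|^{-2/x}$ attains its maximum $1/(2\mathrm e\log|a|)$ at $x=2\log|a|$. Rounding $x$ to an integer changes this value by a factor that tends to one, which gives (d). ∎
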